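# Adjusted band depth of order two determines the distribution of a random function

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adjusted band depth of a function $x$ is the expected value of a kernel of the distance from $x$ to the band spanned by $J$ independent random curves. We ask whether this depth determines the distribution of the curves. For $J=2$ it determines every probability measure on $L^2[0,1]$, for every non-zero continuous kernel $K\ge0$ vanishing at infinity. For $J=1$, which is the $h$-mode depth with a fixed bandwidth, the same holds if and only if the kernel is not band-limited. For $J\ge3$ it holds whenever the kernel is not band-limited, and a band-limited kernel still determines each distribution with continuous marginals or an exponential moment. With the supremum norm on $\mathcal C[0,1]$, every order and every such kernel determine every distribution. For scale mixtures of Gaussian kernels, such as $e^{-r}$, the values of the $L^2$ depth on any non-empty open set suffice.

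*Keywords:* Band depth; Characterization; Data depth; Functional data; Measurement error

*AMS subject classifications:* Primary 62E10, 62R10; Secondary 60B11

## 1. Introduction

A depth replaces a probability measure $P$ by a real function that measures the centrality of points. Procedures built on the depth, such as two-sample comparisons, can only see the features of $P$ that this function retains. In $\mathbb R^d$ the zonoid depth determines every integrable distribution [12], whereas different distributions can share their halfspace depth [15].

For random functions the loss can be severe. Integrated depths [6] depend only on the one-dimensional marginals. The band depth [14] vanishes at almost every trajectory of many standard processes [1]. To obtain a consistent version of the band depth, Gijbels and Nagy [7] replaced the indicator of the band by a kernel of the distance to it. Nagy and Ferraty [16] extended this *adjusted band depth* to $L^2[0,1]$ and proved that it is recovered uniformly from discretely observed noisy curves. Here we ask whether the function so recovered determines $P$.

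The closest earlier results concern bands of a single curve, that is, the $h$-mode depth [3]. Wynne and Nagy [19] recognized this depth as a kernel mean embedding and deduced a characterization theorem in Hilbert spaces. By Ziegel et al. [21], the conclusion holds for all non-constant continuous positive definite radial kernels. Related uniqueness theorems for powers of the norm in Banach spaces are in [8,11,13]. In $\mathbb R^d$, a bounded continuous translation-invariant positive definite kernel is characteristic exactly when its spectrum is the whole space [18]. None of these results applies to bands of two or more curves. Their depth is non-linear in $P$ and is not a convolution, and we know of no earlier characterization theorem for it.

Our argument uses the fact that the depth in [16] is defined at every square integrable function, however irregular. Rapidly oscillating arguments, in the spirit of Young measures [20], produce convex combinations of squared distances to the band. Second differences of these squared distances are bounded, and they locate the band wherever it has positive width.

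Section 2 describes exactly what information the depth carries. The characterization results are deduced in Section 3. Section 4 treats the supremum norm, and Section 5 gives the consequences for noisy curves. The proofs are in the Appendix.

## 2. Adjusted band depth in $L^2[0,1]$

Write $H=L^2[0,1]$, with norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$. Let $\lambda$ be the Lebesgue measure and $\mathcal P(S)$ the set of Borel probability measures on $S$. For $z\in H$, extended by zero, we put $z(t)=\limsup_n n\int_t^{t+1/n}z\,d\lambda$ if this is finite, and $z(t)=0$ otherwise. This version of $z$ is jointly Borel in $(z,t)$. For $X\sim P$, the law of $X(t)$ is denoted by $P_t$.

A *band* is an element $B=(\ell,u)$ of the Polish space $\mathcal B=\{(\ell,u)\in H^2:\ell\le u\}$, identified with the set of functions between $\ell$ and $u$. Its squared distance from $x\in H$ is
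$$
q_x(B)=d(x,B)^2=\int_0^1\rho\{x(t);\ell(t),u(t)\}\,dt,\qquad \rho(y;a,b)=(a-y)_+^2+(y-b)_+^2 .
$$
Throughout the paper the kernel satisfies the following condition, which is that of [16] with the zero kernel excluded.

**(K)** $K\colon[0,\infty)\to[0,\infty)$ is continuous, $K\not\equiv0$, and $K(r)\to0$ as $r\to\infty$.

**Definition** ([7,16])**.** Let $X_1,\dots,X_J$ be independent with law $P\in\mathcal P(H)$, and let $B=(\ell,u)=(\min_jX_j,\max_jX_j)$. The adjusted band depth of order $J\ge1$ is
$$
bD(x;P)=\mathrm E_P\,K\{d(x,B)\},\qquad x\in H .
$$

The *spectrum* of a bounded function is the support of its distributional Fourier transform. Let $\tau$ be the supremum of $|\omega|$ over the spectrum of $s\mapsto K(|s|)$, $s\in\mathbb R$. A bounded function with spectrum in $\{0\}$ is constant, so $0<\tau\le\infty$. We call $K$ *band-limited* if $\tau<\infty$.

If $K$ decays exponentially, its Fourier transform is analytic and $\tau=\infty$. This covers compactly supported kernels and the kernels $e^{-r}$ and $e^{-r^2/2}$ used in [16]. The kernel $(\sin r/r)^2$ is band-limited, and so is the strictly decreasing kernel $\int_r^\infty s^{-3}\sin^4s\,ds$.

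The *open part* of a band is
$$
B^\circ=\bigl(\ell\,\mathbf 1\{\ell<u\},\ u\,\mathbf 1\{\ell<u\}\bigr)\in\mathcal B .
$$
It records the band where its width is positive and forgets its position elsewhere. The map $B\mapsto B^\circ$ is Borel, being the pointwise limit of the continuous maps $(\ell,u)\min\{1,n(u-\ell)\}$.

**Theorem 1.** *Let (K) hold, $J\ge1$ and $P,Q\in\mathcal P(H)$. Then $bD(\cdot;P)=bD(\cdot;Q)$ on $H$ if and only if*
$$
\mathrm E_P\,\psi(B^\circ)e^{i\langle v,\ell\rangle}=\mathrm E_Q\,\psi(B^\circ)e^{i\langle v,\ell\rangle}\tag{1}
$$
*for all bounded Borel $\psi\colon\mathcal B\to\mathbb C$ and all $v\in H$ with $\|v\|<\tau$.*

Thus the information in the depth depends on the kernel only through the number $\tau$. The law of the open part is always retained. The position of the band where it has zero width is seen at frequencies below $\tau$.

## 3. Characterization of distributions

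**Theorem 2.** *Let (K) hold, and let $P,Q\in\mathcal P(H)$ satisfy $bD(\cdot;P)=bD(\cdot;Q)$ on $H$. Then $P=Q$ in each of the following cases:*

*(i) $J=2$;*

*(ii) $J\ge1$ and $K$ is not band-limited;*

*(iii) $J\ge2$ and $P_t$ has no atoms for almost every $t$;*

*(iv) $J\ge1$ and $\mathrm E_P\,e^{c\|X\|}<\infty$ for some $c>0$.*

Nothing is assumed about $Q$ in (iii) and (iv). Part (i) concerns the order used in the computations of [16], and it restricts neither measure.

For $J=1$ the condition in (ii) cannot be dropped. Let $\tau<\infty$ and $\varphi_1(s)=\{1-|s|/(2\tau)\}_+$. Let $\varphi_2$ equal $\varphi_1$ on $[-\tau,\tau]$ and $e^{1-|s|/\tau}/2$ elsewhere. By Pólya's criterion [5, Chapter XV], these are the characteristic functions of two different absolutely continuous laws. Let $P$ and $Q$ be the laws of the corresponding constant random functions. For $J=1$ we have $B^\circ=(0,0)$, and $|\langle v,1\rangle|\le\|v\|$, so (1) holds. Hence $P$ and $Q$ have the same depth of order one, although every higher order distinguishes them.

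We leave one case undecided: $J\ge3$, a band-limited kernel, and two measures that both violate the conditions in (iii) and (iv).

For the usual kernels it is enough to know the depth locally. The next result covers $e^{-r}$ and $e^{-r^2/2}$.

**Theorem 3.** *Let $J\ge1$ and $K(r)=\int e^{-\gamma r^2}dm(\gamma)$ for a non-zero finite measure $m$ on $(0,\infty)$. If $P,Q\in\mathcal P(H)$ and $bD(\cdot;P)=bD(\cdot;Q)$ on a non-empty open subset of $H$, then $P=Q$.*

The open set may be arbitrarily small and far from the supports of both measures.

## 4. Depth based on the supremum norm

For $x\in\mathcal C[0,1]$ and $P\in\mathcal P(\mathcal C[0,1])$, put
$$
d_\infty(x,B)=\max_{t\in[0,1]}\max\{\ell(t)-x(t),\,x(t)-u(t),\,0\},\qquad bD_\infty(x;P)=\mathrm E_P\,K\{d_\infty(x,B)\}.
$$
This version is also considered in [7,16]. It has no exceptional kernels.

**Theorem 4.** *Let (K) hold, $J\ge1$ and $P,Q\in\mathcal P(\mathcal C[0,1])$. If $bD_\infty(\cdot;P)=bD_\infty(\cdot;Q)$ on $\mathcal C[0,1]$, then $P=Q$.*

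## 5. Noisy random functions

Return to $H$, and put $\Delta(P,Q)=\sup_{x\in H}|bD(x;P)-bD(x;Q)|$.

In the model of [16], the $i$th curve is observed at $m_i$ independent copies of a random time $T$ whose density is bounded away from zero, and $\mathrm E X(T)^2<\infty$. The additive errors are independent and centred, with bounded variance. Each curve is reconstructed by a Nadaraya–Watson smoother whose kernel lies between positive multiples of indicators of two intervals centred at zero. The bandwidths satisfy $h_{m_i}\to0$ and $m_ih_{m_i}\to\infty$.

These are conditions (A1)–(A5) of [16]. Under them, the empirical measure $\widetilde P_n$ of the reconstructions satisfies $\Delta(\widetilde P_n,P)\to0$ almost surely [16, Theorem 3]. Also, weak convergence of any sequence $P_n$ to $P$ implies $\Delta(P_n,P)\to0$ [16, Lemma 1].

**Corollary.** *Let (K) hold, and let $J=2$ or $\tau=\infty$. Then $\Delta$ is a metric on $\mathcal P(H)$, and:*

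*(i) if samples from $P$ and $Q$ each satisfy (A1)–(A5), possibly with different designs and noise, then $\Delta(\widetilde P_n,\widetilde Q_n)$ converges almost surely to a constant that is zero if and only if $P=Q$;*

*(ii) a tight sequence $P_n$ converges weakly to $P$ if and only if $\Delta(P_n,P)\to0$.*

The metric property follows from Theorem 2. Part (i) then follows from the triangle inequality, and part (ii) from Prokhorov's theorem.

For $J\ge2$, tightness cannot be omitted. Let $P_n$ be the law of $\sqrt n\,\mathbf 1_I$, where $I$ is chosen uniformly among the intervals $[(j-1)/n,j/n)$, $1\le j\le n$. Let $E$ be the union of the $J$ sampled intervals. With probability $1-n^{1-J}$ they are not all equal, and then $\|x\mathbf 1_{E^c}\|\le d(x,B)\le\|x\|$. We have $\mathrm E\|x\mathbf 1_E\|^2\le J\|x\|^2/n$, and $\sup_r|K(\theta r)-K(r)|\to0$ as $\theta\to1$. Therefore $\Delta(P_n,\delta_0)\to0$, although every $P_n$ is carried by the unit sphere.

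## Appendix. Proofs of the theoretical results

Put $k(s)=K(\sqrt s)$. A finite signed Borel measure $\mu$ on $\mathcal B$ is called *null* if $\int k(q_x)\,d\mu=0$ for all $x\in H$. Let $\beta_P$ be the law of $B$ under $P$. The depths of $P$ and $Q$ coincide exactly when $\beta_P-\beta_Q$ is null.

### A.1. Proof of Theorem 1

**Lemma 1.** *Let $x_0,\dots,x_N\in H$ and $c\ge0$, and let $w_0,\dots,w_N\ge0$ sum to one. There are $y_n\in H$ such that $q_{y_n}(B)\to c+\sum_jw_jq_{x_j}(B)$ for every $B\in\mathcal B$. In particular, every null $\mu$ satisfies*
$$
\int k\Bigl(c+\sum_jw_jq_{x_j}\Bigr)d\mu=0.\tag{A.1}
$$

**Proof.** Split each interval $[(i-1)/n,i/n)$ into pieces of relative lengths $w_0,\dots,w_N$, and let $E_{n,j}$ be the union of the $j$th pieces. Then $\int_{E_{n,j}}f\,d\lambda\to w_j\int f\,d\lambda$ for continuous $f$, and hence for integrable $f$.

Put $y_n=x_j$ on $E_{n,j}\setminus[0,1/n]$ and $y_n=\sqrt{cn}$ on $[0,1/n]$. The contribution of $(1/n,1]$ to $q_{y_n}(B)$ tends to $\sum_jw_jq_{x_j}(B)$. Since $\bigl|\rho(y;a,b)^{1/2}-|y|\bigr|\le|a|+|b|$, the contribution of $[0,1/n]$ tends to $c$. Dominated convergence gives (A.1). □

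**Lemma 2.** *If $\mu$ is null and $\psi\colon\mathcal B\to\mathbb R$ is bounded and Borel, then $\psi(B^\circ)\,\mu(dB)$ is null.*

**Proof.** Call a bounded Borel function $V$ a *multiplier* if $V\mu$ is null for every null $\mu$. The multipliers form an algebra that contains the constants and is closed under bounded pointwise convergence. By the monotone class theorem, every bounded function measurable with respect to the $\sigma$-algebra they generate is a multiplier.

We first show that $V=\sum_{j=1}^Na_jq_{x_j}$ is a multiplier whenever it is bounded and $\sum_ja_j=0$. Fix a null $\mu$, $x\in H$ and $\varepsilon\in(0,1)$, and put
$$
W=(1-\varepsilon)q_x+\frac\varepsilon N\sum_jq_{x_j},\qquad k_\delta(s)=\frac1\delta\int_0^\delta k(s+c)\,dc .
$$
For small $|\theta|$, the function $W+\theta V$ is a convex combination of $q_x,q_{x_1},\dots,q_{x_N}$. By (A.1),
$$
\int k_\delta(W+\theta V+c)\,d\mu=0,\qquad c\ge0 .
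$$
The function $k_\delta$ has a bounded continuous derivative. Differentiating at $\theta=0$ gives $\int k_\delta'(W+c)V\,d\mu=0$ for $c>0$. Hence $c\mapsto\int k_\delta(W+c)V\,d\mu$ is constant on $[0,\infty)$. It vanishes at infinity, so it is zero. Taking $c=0$ and letting $\delta\to0$ and $\varepsilon\to0$, we get $\int k(q_x)V\,d\mu=0$, as claimed.

The second derivative of $\rho(\cdot;a,b)$ is $2$ outside $[a,b]$ and $0$ inside. For an interval $A\subset[0,1]$, $y\in\mathbb R$ and $h>0$, we therefore have
$$
\frac{q_{(y+h)\mathbf 1_A}-2q_{y\mathbf 1_A}+q_{(y-h)\mathbf 1_A}}{2h^2}
=\lambda(A)-\int_A\int_{\ell(t)}^{u(t)}\frac{(h-|s-y|)_+}{h^2}\,ds\,dt.\tag{A.2}
$$
These functions of $B$ are bounded, so they are multipliers. They depend only on $B^\circ$.

Restrict $y$, $h$ and the endpoints of $A$ to rational values. The resulting countable family determines the region $\{(t,s):\ell(t)<s<u(t)\}$ up to a Lebesgue null set. It therefore separates the points of the Borel set $\{B:B=B^\circ\}$, which is the range of $B\mapsto B^\circ$. A countable separating family of Borel functions on a standard Borel space generates its $\sigma$-algebra, by the Lusin–Souslin theorem [10, Section 15]. Thus $\psi(B^\circ)$ is a multiplier. □

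Now let $\mu=\beta_P-\beta_Q$, and let $\kappa$ be the image of $|\mu|$ under $B\mapsto B^\circ$. Disintegrate $\mu=\int\mu_b\,d\kappa(b)$, where $\mu_b$ is a signed measure of total variation at most one carried by the fibre $\{B:B^\circ=b\}$.

By Lemma 2, $\mu$ is null if and only if $\mu_b$ is null for $\kappa$-almost every $b$. Here one first takes $x$ in a countable dense set and then uses continuity in $x$. In the same way, (1) holds if and only if, for $\kappa$-almost every $b$,
$$
\int e^{i\langle v,\ell\rangle}d\mu_b=0\quad\text{whenever }\|v\|<\tau.\tag{A.3}
$$
It remains to show that $\mu_b$ is null exactly when (A.3) holds.

Write $b=(\ell_0,u_0)$ and $S=\{\ell_0=u_0\}$. The fibre consists of the bands $(\ell_0+z,u_0+z)$ with $z\in L^2(S)$. If $\lambda(S)=0$, it is the single band $b$. Since $d(u_0+r,b)=r$ for $r\ge0$ and $K\not\equiv0$, both conditions then say that $\mu_b=0$.

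If $\lambda(S)>0$, then $L^2(S)$ is infinite-dimensional. On the fibre,
$$
q_x=\|x\mathbf 1_S-z\|^2+c(x),\qquad \langle v,\ell\rangle=\langle v,\ell_0\rangle+\langle v\mathbf 1_S,z\rangle ,
$$
where $c(x)\ge0$ does not depend on $z$ and vanishes when $x=\ell_0$ off $S$. The equivalence now follows from Lemma 4 in Appendix A.5. □

### A.2. Proof of Theorem 2

#### A.2.1. Proof of part (i)

Put $e_v(z)=e^{i\langle v,z\rangle}$. Let $R(z)$ be the set of points $(t,y)\in[0,1]\times\mathbb R$ with $y$ strictly between $0$ and $z(t)$. For a finite set $F\subset[0,1]\times\mathbb R$, define
$$
\chi_F(z)=(-1)^{\#\{F\cap R(z)\}} .
$$

For any two curves whose band has open part $(\ell_0,u_0)$, the symmetric difference of their sets $R$ equals $O=\{(t,y):\ell_0(t)<y<u_0(t)\}$ up to a Lebesgue null set. By Fubini's theorem there is a Lebesgue null Borel set $N\subset[0,1]\times\mathbb R$ such that, for every finite $F$ disjoint from $N$,
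$$
\chi_F(X_1)\chi_F(X_2)=(-1)^{\#(F\cap O)}
$$
almost surely under both $P$ and $Q$. The right-hand side is a Borel function of $B^\circ$, and $X_1+X_2=2\ell+(u_0-\ell_0)$. Hence (1) and independence give
$$
\Bigl(\int\chi_Fe_v\,dP\Bigr)^2=\Bigl(\int\chi_Fe_v\,dQ\Bigr)^2,\qquad\|v\|<\tau/2.\tag{A.4}
$$

Choose $0<\delta<\tau/2$ such that $|\int e_v\,d(P+Q)|\ge1$ for $\|v\|<\delta$. For a countable set $\Xi\subset[0,1]\times\mathbb R$, put $A_\Xi=\{z:\Xi\cap R(z)=\emptyset\}$. Call $\Xi$ *good* if it is disjoint from $N$ and $(P+Q)(H\setminus A_\Xi)\le1/4$.

Let $\Xi$ be good, $F\subset\Xi$ finite and $\|v\|<\delta$. Since $\chi_F=1$ on $A_\Xi$, we have $|\int\chi_Fe_v\,d(P+Q)|\ge1/2$. Factoring (A.4) gives $\int\chi_Fe_v\,d(P-Q)=0$. The average of $\chi_F$ over all subsets $F$ of a finite set $F_0$ is the indicator of $A_{F_0}$. Letting $F_0$ increase to $\Xi$, we obtain
$$
\int_{A_\Xi}e_v\,d(P-Q)=0,\qquad\|v\|<\delta.\tag{A.5}
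$$

Now let $\Xi$ be a Poisson process with intensity $2\varepsilon|y|\,dt\,dy$. Then $\mathsf P(z\in A_\Xi)=e^{-\varepsilon\|z\|^2}$. By Markov's inequality,
$$
p_\varepsilon=\mathsf P(\Xi\text{ is not good})\le4\int\bigl(1-e^{-\varepsilon\|z\|^2}\bigr)d(P+Q)(z)\xrightarrow[\varepsilon\to0]{}0 .
$$
The Borel function $w_\varepsilon(z)=\mathsf P(\Xi\text{ is good},\,z\in A_\Xi)$ satisfies
$$
e^{-\varepsilon\|z\|^2}-p_\varepsilon\le w_\varepsilon(z)\le e^{-\varepsilon\|z\|^2}.\tag{A.6}
$$
Integrating (A.5) over the event that $\Xi$ is good gives $\int e_vw_\varepsilon\,d(P-Q)=0$ for $\|v\|<\delta$.

By the upper bound in (A.6), $s\mapsto\int e_{sv}w_\varepsilon\,d(P-Q)$ extends to an entire function for every $v\in H$. The Fourier transform of the measure $w_\varepsilon(P-Q)$ therefore vanishes everywhere, and this measure is zero. By (A.6), $w_\varepsilon\to1$ boundedly and pointwise as $\varepsilon\to0$. Hence $P=Q$. □

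#### A.2.2. Proof of parts (ii)–(iv)

**Lemma 3.** *If $\ell=\min_jX_j$ has the same law under $P$ and $Q$, then $P=Q$.*

**Proof.** For every $d$, almost every $(t_1,\dots,t_d)$ and all real $y_1,\dots,y_d$, Fubini's theorem and independence give
$$
\mathsf P\{\ell(t_i)>y_i\text{ for all }i\}=\mathsf P\{X_1(t_i)>y_i\text{ for all }i\}^J.\tag{A.7}
$$
So $P$ and $Q$ have the same marginals at almost every tuple of times. Let $X^R$ be $X$ truncated at $\pm R$. By Fubini's theorem, the bounded variable $\langle v,X^R\rangle$ has the same moments under $P$ and $Q$, and hence the same law. Letting $R\to\infty$ shows that the characteristic functionals of $P$ and $Q$ agree. □

In case (ii), formula (1) with $\psi=1$ holds for all $v$, and Lemma 3 applies.

In case (iii), formula (1) with $v=0$ shows that $B^\circ$ has the same law under $P$ and $Q$. Under $P$, almost surely $\ell<u$ almost everywhere, by Fubini's theorem. This event is determined by $B^\circ$, so it also has probability one under $Q$. On it $B=B^\circ$. Thus $\beta_P=\beta_Q$, and Lemma 3 applies.

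In case (iv), $\langle v,\ell\rangle$ has an exponential moment under $P$, because $\|\ell\|\le\sum_j\|X_j\|$. By (1), its characteristic functions under $P$ and $Q$ agree near zero. It therefore has the same finite moments under both measures, and these moments determine its law. This holds for every $v$, and Lemma 3 applies again. □

### A.3. Proof of Theorem 3

Let the depths agree on $\{x:\|x-x_0\|<r\}$. Put $\mu=\beta_P-\beta_Q$ and fix $x_1\in H$. The function
$$
\Theta(\theta)=\iint\exp\bigl[-\gamma\{(1-\theta)q_{x_0}+\theta q_{x_1}\}\bigr]\,dm(\gamma)\,d\mu
$$
is continuous on the strip $0\le\operatorname{Re}\theta\le1$ and analytic inside it, since the integrand has modulus at most one there.

For $\theta\in(0,1)$, take the sequence $y_n$ of Lemma 1 with weights $(1-\theta,\theta)$ and $c=0$. Applying that lemma to the band $(x_0,x_0)$ gives $\|y_n-x_0\|^2\to\theta\|x_1-x_0\|^2$. For small $\theta$ the functions $y_n$ thus lie eventually in the ball, and
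$$
\Theta(\theta)=\lim_n\int k(q_{y_n})\,d\mu=0 .
$$
Hence $\Theta(1)=0$, so the depths agree at $x_1$.

The Fourier transform of $K(|\cdot|)$ is a positive mixture of Gaussian densities, so $\tau=\infty$. Theorem 2(ii) gives $P=Q$. □

### A.4. Proof of Theorem 4

Here bands have continuous boundaries. Null measures and multipliers are defined as before, with $K\{d_\infty(x,B)\}$, $x\in\mathcal C[0,1]$, in place of $k(q_x)$. We show that every null measure $\mu$ is zero. Then $\beta_P=\beta_Q$, and (A.7), now valid at all times, gives $P=Q$.

*Step 1: adding two peaks.* Fix $x\in\mathcal C[0,1]$, times $s\ne t$ and $y_1,y_2\in\mathbb R$. Put $Z=d_\infty(x,B)$, $\xi_1=\ell(s)$ and $\xi_2=-u(t)$. With $g_{n,s}(r)=(1-n|r-s|)_+$, let
$$
x_n=x-\{x(s)+y_1\}_+\,g_{n,s}+\{y_2-x(t)\}_+\,g_{n,t}.
$$
By continuity of $x$, $\ell$ and $u$, we have $d_\infty(x_n,B)\to\max(Z,\xi_1+y_1,\xi_2+y_2)$ for every $B$. With $\Gamma(r)=K\{\max(Z,r)\}$, it follows that
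$$
\int\Gamma\{\max(\xi_1+y_1,\xi_2+y_2)\}\,d\mu=0,\qquad y_1,y_2\in\mathbb R.\tag{A.8}
$$

*Step 2: multipliers.* For $a\in\mathbb R$ and positive integers $n,R$, consider
$$
\Sigma=\sum_{j=-nR}^{nR-1}\Bigl[\Gamma\Bigl\{\max\Bigl(\xi_1+a+\tfrac{j+1}n,\ \xi_2+\tfrac jn\Bigr)\Bigr\}-\Gamma\Bigl\{\max\Bigl(\xi_1+a+\tfrac jn,\ \xi_2+\tfrac jn\Bigr)\Bigr\}\Bigr].
$$
By (A.8), $\int\Sigma\,d\mu=0$. There are three cases.

- If $\xi_2-\xi_1\le a$, the sum telescopes to $\Gamma(\xi_1+a+R)-\Gamma(\xi_1+a-R)$.
- If $\xi_2-\xi_1\ge a+1/n$, the sum is zero.
- Otherwise $|\Sigma|\le2nR\,\omega_K(1/n)$, where $\omega_K$ is the modulus of continuity of the uniformly continuous function $K$.

For almost every $a$, the distribution function of $\xi_2-\xi_1$ under $|\mu|$ is differentiable at $a$. The third case then has $|\mu|$-measure $O(1/n)$, and its contribution vanishes as $n\to\infty$. Letting next $R\to\infty$, we get
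$$
\int_{\{\xi_2-\xi_1\le a\}}K(Z)\,d\mu=0 .
$$
By right continuity this holds for every $a$. So the indicators of $\{\ell(s)+u(t)\ge-a\}$ are multipliers. As in Lemma 2, so is every bounded measurable function of the sums $\ell(s)+u(t)$, $s,t\in[0,1]$; the sums with $s=t$ are limits of the others.

*Step 3: the fibres.* Put $c=\min_t\{u(t)-\ell(t)\}/2$ and $B^\bullet=(\ell+c,u-c)$. The band $B^\bullet$ is a measurable function of those sums, because
$$
\ell(s)+c=\min_t\Bigl[\{\ell(s)+u(t)\}-\tfrac12\{\ell(t)+u(t)\}\Bigr],\qquad u(s)-c=\{\ell(s)+u(s)\}-\{\ell(s)+c\}.
$$
Disintegrate $\mu$ over $B^\bullet$. As in Appendix A.1, almost every fibre measure is null. It can be viewed as a signed measure $\nu$ in the variable $c\ge0$.

Take for $x$ the upper boundary of $B^\bullet$ plus a constant $r\ge0$. This gives $\int K\{(r-c)_+\}\,d\nu(c)=0$. Subtracting the same identity at $r=0$, we find
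$$
\int_{[0,r]}\{K(r-c)-K(0)\}\,d\nu(c)=0,\qquad r\ge0 .
$$
The product of the Laplace transforms of $K-K(0)$ and $\nu$ thus vanishes in the open right half-plane. Both are analytic there, and the first is not identically zero by (K). Hence $\nu=0$, and so $\mu=0$. □

### A.5. An auxiliary result in Hilbert spaces

We use three classical results.

*The Paley–Wiener–Schwartz theorem* [9, Section 7.3]. A bounded continuous function on $\mathbb R^d$ has spectrum in the centred closed ball of radius $T$ if and only if it has an entire extension bounded by $C(1+|w|)^Ne^{T|\operatorname{Im}w|}$ for some $C$ and $N$. Consequently, for every $d\ge1$ and finite $T\ge0$,
$$
K(|\cdot|)\text{ on }\mathbb R^d\text{ has spectrum in the ball of radius }T\iff T\ge\tau.\tag{A.9}
$$
One implication follows by restriction to a line. For the other, evaluate the even entire extension from the line at $(\sum_jw_j^2)^{1/2}$, whose imaginary part has modulus at most $|\operatorname{Im}w|$.

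*Bernstein's inequality.* A continuous function bounded by one, with spectrum in the ball of radius $T$, is Lipschitz with constant $T$.

*Nyman's theorem* ([17]; see [4, Section 4.7]). Let $L^1$ be the complex convolution algebra $L^1[0,\infty)$. Its characters are the Laplace transforms $f\mapsto\mathcal Lf(\zeta)$, $\operatorname{Re}\zeta\ge0$. A closed ideal equals $L^1$ provided that

- **(N1)** there is no $a>0$ such that all its elements vanish almost everywhere on $[0,a]$;
- **(N2)** their Laplace transforms have no common zero in $\operatorname{Re}\zeta\ge0$.

**Lemma 4.** *Let (K) hold, and let $\nu$ be a finite signed Borel measure on an infinite-dimensional separable real Hilbert space. The following are equivalent:*

*(a) $\int k(\|x-z\|^2)\,d\nu(z)=0$ for all $x$;*

*(b) $\int k(\|x-z\|^2+c)\,d\nu(z)=0$ for all $x$ and all $c\ge0$;*

*(c) $\widehat\nu(v)=\int e^{i\langle v,z\rangle}d\nu(z)=0$ whenever $\|v\|<\tau$.*

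**Proof.** For an orthonormal sequence $o_n$ we have $\|x+\sqrt c\,o_n-z\|^2\to\|x-z\|^2+c$, so (a) and (b) are equivalent. Such perturbations are familiar from the theory of potentials of measures [8,13]. From now on we may assume $\nu\ne0$.

Suppose that (c) holds, so that $\tau<\infty$. Let $\Pi$ be an orthogonal projection of finite rank, and let $\theta\in(0,1)$. By (A.9), on the range of $\Pi$ we can write $K(\theta|\cdot|)=K(\theta|\cdot|)*\varphi$, where $\varphi$ is a Schwartz function with spectrum in the open ball of radius $\tau$. By (c), the convolution of $\varphi$ with the image of $\nu$ under $\Pi$ is zero. Hence $\int K\{\theta\|\Pi(x-z)\|\}\,d\nu(z)=0$. Letting $\theta\to1$ and $\Pi$ increase to the identity gives (a).

Now suppose that (b) holds. For $f\in L^1$ and a bounded continuous function $g$ on $[0,\infty)$, put
$$
(f\star g)(c)=\int_0^\infty g(c+s)f(s)\,ds,\qquad I(g)=\{f\in L^1:f\star g=0\}.
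$$
Since $(f_1*f_2)\star g=f_1\star(f_2\star g)$, the set $I(g)$ is a closed ideal. It equals $L^1$ only if $g=0$. Let $\nu_x$ be the image of $\nu$ under $z\mapsto\|x-z\|^2$, and let $f_x$ be the convolution of $\nu_x$ with $e^{-s}\mathbf 1\{s\ge0\}$. By (b), $f_x\in I(k)$.

*Step 1: $I(k)$ satisfies (N1).* Otherwise all $\nu_x$ vanish on some interval $[0,a)$. That this forces $\nu=0$ is a form of the small ball theorem [2]; we include a short argument.

Let $\Phi$ be the class of smooth functions on $\mathbb R$ vanishing on $[a/2,\infty)$. We claim that, for every $j\ge0$,
$$
\int\phi(\|x-z\|^2)\langle v,z\rangle^j\,d\nu(z)=0\qquad\text{for all }\phi\in\Phi\text{ and all }x,v .
$$
This is true for $j=0$. If it is true for $j$, differentiation in $x$ in the direction $v$ gives it for $j+1$, with $\phi'$ in place of $\phi$. Since differentiation maps $\Phi$ onto $\Phi$, the claim follows. Each measure $\phi(\|x-\cdot\|^2)\nu$ has bounded support and vanishing moments, so it is zero. By separability $\nu=0$, a contradiction.

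*Step 2: no $\zeta\ne0$ is a common zero of $I(k)$.* We have
$$
\mathcal Lf_x(\zeta)=\frac1{1+\zeta}\int e^{-\zeta\|x-z\|^2}d\nu(z).
$$
If this vanishes for all $x$, then $\int e^{2\zeta s\langle v,z\rangle}e^{-\zeta\|z\|^2}d\nu(z)=0$ for all $v$ and all real $s$. We may put $s=i/(2\zeta)$, because this number is real if $\operatorname{Re}\zeta=0$, and the integral is entire in $s$ if $\operatorname{Re}\zeta>0$. The Fourier transform of $e^{-\zeta\|z\|^2}\nu(dz)$ then vanishes, contradicting $\nu\ne0$.

*Step 3: a reproducing formula.* Since $k\ne0$, Nyman's theorem shows that $\zeta=0$ is a common zero of $I(k)$. The algebra $L^1/I(k)$ thus has exactly one character. By Shilov's idempotent theorem [4, Section 2.4], it has an idempotent at which that character equals one. That is, there is $p\in L^1$ with $p*p-p\in I(k)$ and $\mathcal Lp(0)=1$.

For $g=k-p\star k$, the ideal $I(g)$ contains both $I(k)$ and $p$. It satisfies (N1) and (N2), so $g=0$. Hence
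$$
k=p\star k.\tag{A.10}
$$

*Step 4: localization at a frequency.* Fix $v$ with $\|v\|<\tau$. Let $\Pi$ be the orthogonal projection onto a non-zero finite-dimensional subspace $E$ containing $v$. Choose a Schwartz function $\varphi_n$ on $E$ whose Fourier transform $\int\varphi_n(a)e^{-i\langle\xi,a\rangle}da$ is supported in $|\xi-v|\le1/n$ and is non-zero at $v$. Put
$$
G_n(a,b)=\int_Ek(|a-a'|^2+b)\,\varphi_n(a')\,da',\qquad a\in E,\ b\ge0 .
$$

This bounded function is not identically zero. Otherwise, putting $b=y^2$, the spectrum of $K(|\cdot|)$ on $E\times\mathbb R$ would miss the line $\{v\}\times\mathbb R$. Being rotation invariant, it would lie in the ball of radius $\|v\|$, contrary to (A.9).

We can therefore choose $a_n\in E$ and $b_n\ge0$ such that
$$
U_n(a,b)=\frac{G_n(a+a_n,b+b_n)}{\sup|G_n|}
$$
satisfies $|U_n|\le1$ and $|U_n(0,0)|\ge1/2$. By (b) and Fubini's theorem,
$$
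\int U_n(\Pi z,\|z-\Pi z\|^2)\,d\nu(z)=0 .
$$
Bernstein's inequality, applied to $a\mapsto e^{-i\langle v,a\rangle}U_n(a,b)$, gives
$$
\bigl|U_n(a,b)-e^{i\langle v,a\rangle}U_n(0,b)\bigr|\le\min(2,|a|/n).
$$
By (A.10), $U_n(0,\cdot)=p\star U_n(0,\cdot)$. Extending $p$ by zero, we get
$$
|U_n(0,b)-U_n(0,0)|\le\eta(b):=\int_{\mathbb R}|p(s-b)-p(s)|\,ds .
$$
The function $\eta$ is bounded, tends to zero as $b\to0$, and depends on neither $n$ nor $E$. The last three displays yield
$$
\tfrac12|\widehat\nu(v)|\le\int\bigl\{\min(2,\|z\|/n)+\eta(\|z-\Pi z\|^2)\bigr\}\,d|\nu|(z).
$$
Let $n\to\infty$, and then let $\Pi$ increase to the identity. Dominated convergence gives $\widehat\nu(v)=0$, which is (c). □
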